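# THE SILHOUETTE AND MINIMAX DENSITY ESTIMATION UNDER ARBITRARY ORDER RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the squared Hellinger risk of the ML-density estimator under an order restriction by the minimax risks of the same problem. The order need only be countably determined, which covers all orders on countable sets and all closed orders on $\mathbf R^d$. Let $M_n$ be the minimax risk over the monotone densities bounded by $B\ge2$ with respect to a probability measure. If $M_n=O(n^{-\alpha})$ with $0<\alpha<1$ and $\alpha\ne1/2$, then the maximal risk of the estimator is $O(n^{-\alpha})$, with no logarithmic loss. Under any polynomial bound on $M_n$ it is $O((M_n+1/n)\log n)$, and this cannot be improved in general. The estimator is uniformly consistent if $\sum M_n/n<\infty$. This test is sharp: there are orders with $M_n\to0$ for which the estimator exists and is inconsistent. The upper bounds also hold at each individual monotone density, without boundedness or tail conditions, relative to a local minimax risk.

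*Key words and phrases.* Antichains, excess mass, expander graphs, Hellinger distance, local entropy, minimax risk, nonparametric maximum likelihood, σ-lattices.

## 1. Introduction

This paper asks how good the ML-density estimator (MLE) under an order restriction is when nothing special is known about the order. The MLE for a general order goes back to Robertson (1967) and Sager (1982), following Grenander (1956). Polonik (1998) identified it with the silhouette, which is obtained by stacking the sets of maximal empirical excess mass. He pointed out that this opens the estimator to empirical process methods. His representation holds for every order, and it is natural to ask for a risk theory of the same generality.

The classical theory does not supply one. The results of van de Geer (1993), Birgé and Massart (1993) and Wong and Shen (1995) need bracketing entropy. If that entropy is of order $\varepsilon^{-\gamma}$ with $\gamma>2$, they give the squared Hellinger rate $n^{-1/\gamma}$, which is slower than the benchmark $n^{-2/(2+\gamma)}$ of Le Cam (1973) and Birgé (1983). For minimum contrast estimators in general the gap is real [Birgé and Massart (1993)]. Rates for the silhouette under entropy conditions are in Polonik (1995), and rates for the coordinatewise order are in Gao and Wellner (2007).

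The closest later work shows that the gap closes in particular models. Chatterjee, Guntuboyina and Sen (2018) and Han, Wang, Chatterjee and Samworth (2019) proved near optimality of least squares for the coordinatewise order. Han (2021) and Kur, Dagan and Rakhlin (2019) obtained optimal or nearly optimal rates by reduction to classes of sets with suitable bracketing entropy. Deng and Zhang (2020) gave risk bounds for isotonic regression on graphs. Prasadan and Neykov (2024) studied when least squares is minimax in convex Gaussian models. To our knowledge, no comparison of the density MLE with the minimax risk has been available for a general order.

We give such a comparison, with universal constants and no entropy assumption (Theorem 2.1). For countably determined orders, every polynomial minimax rate $n^{-\alpha}$ with $\alpha\in(0,1)\setminus\{1/2\}$ passes to the MLE without loss. The comparison has an unusual feature: the risk of the MLE at sample size $n$ is bounded using minimax risks at *larger* sample sizes as well. This is unavoidable (Theorem 3.1). An order can make the monotone densities easy to estimate while leaving most observations mutually incomparable. The silhouette then vanishes on much of the support.

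The main step is to show that this failure is controlled by the minimax risks. We bound the expected number of antichains in the sample by the local metric entropies of the monotone functions (Theorem 4.5). This replaces bracketing. A second ingredient is a chaining argument along the vertical axis, the direction in which the silhouette is built. Some tools are borrowed. Differentiating a partition function is the occupancy method of Davies, Jenssen, Perkins and Roberts (2017). Describing a set by a few observations is sample compression [Floyd and Warmuth (1995)]. One of our three chaining arguments is chaining over level sets as in Han (2021), and another uses the truncation of Ossiander (1987).

Section 2 states the main theorem, and Section 3 contains examples and the sharpness result. Section 4 treats local entropy and antichains. Section 5 gives the maximal inequality and links it to the silhouette. Section 6 has a summary and remarks. Proofs are collected in Section 7.

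## 2. The silhouette and its risk

Let $(\mathscr X,\mathscr A,\nu)$ be a σ-finite measure space. An *order* $\preceq$ is a reflexive and transitive relation on $\mathscr X$. We assume throughout that it is *countably determined*:

(A) There are $G_1,G_2,\ldots\in\mathscr A$ such that $x\preceq y$ iff $\mathbf 1_{G_k}(x)\le\mathbf 1_{G_k}(y)$ for all $k$.

Write ${\uparrow}x=\{y:x\preceq y\}$ and ${\uparrow}S=\bigcup_{x\in S}{\uparrow}x$. On a countable space, (A) holds with the sets ${\uparrow}x$. For a closed order on a locally compact separable metric space, it holds with the closed sets ${\uparrow}K$, where $K$ runs through a countable base of compact neighborhoods.

Monotone means nondecreasing for $\preceq$. Let $\mathscr C$ be the σ-lattice of measurable upper sets and $\mathscr F$ the class of monotone probability densities. We observe $X_1,\dots,X_n$ i.i.d. from $F=f\nu$, where $f\in\mathscr F$. The empirical measure is $F_n$.

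For $\lambda>0$ let $H_{n,\lambda}=F_n-\lambda\nu$. Replacing $U\in\mathscr C$ by the upper set generated by the observations in $U$ does not decrease $H_{n,\lambda}$. Hence the maximum over $\mathscr C$ is attained in the finite lattice generated by $\varnothing$ and the sets ${\uparrow}X_i$. These sets have finite measure a.s., because $\nu({\uparrow}X_i)\le1/f(X_i)$. Let $\Gamma_n(\lambda)$ be the largest maximizer in this lattice. The *silhouette* is

$$f_n(x)=\int_0^\infty\mathbf 1_{\Gamma_n(\lambda)}(x)\,d\lambda .$$

It is an MLE in $\mathscr F$ whenever one exists [Polonik (1998), Theorem 2.3]. Our bounds hold for $f_n$ whether or not an MLE exists.

Put $h^2(f,g)=\int(\sqrt f-\sqrt g)^2d\nu$. We treat a global and a local setting together.

(G) $\nu$ is a probability measure, $B\ge2$, $\mathscr G=\{g\in\mathscr F:g\le B\}$ and $R_n=\sup_{f\in\mathscr G}E_fh^2(f_n,f)$.

(L) $f\in\mathscr F$ is arbitrary, $\mathscr G=\{g\in\mathscr F:\frac34f\le g\le\frac43f\}$ and $R_n=E_fh^2(f_n,f)$.

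In either setting let

$$M_m=\inf_{\tilde f}\sup_{g\in\mathscr G}E_gh^2(\tilde f,g),\qquad \bar M_m=M_m+1/m,$$

where the infimum is over all estimators based on $m$ observations. The symbol $\lesssim$ denotes inequality up to a universal constant. In particular, the constant does not depend on the space, the order, $\nu$, $f$ or $B$.

**THEOREM 2.1.** *Assume* (A). *In both settings and for every $n\ge2$,*

$$R_n\lesssim\sum_{m\le n}\frac{\bar M_m}{\sqrt{mn}}+\sum_{m>n}\frac{\bar M_m}{m},\tag{2.1}$$

$$R_n\lesssim\bar M_n\log n+\sum_{m>n}\frac{\bar M_m}{m},\tag{2.2}$$

$$R_n\lesssim\sum_{m\le n}\frac{\bar M_m}{n}+\sum_{m>n}\frac{\bar M_m}{\sqrt{mn}}.\tag{2.3}$$

The first bound is suited to rates slower than $n^{-1/2}$ and the third to faster ones. The second needs no regularity of the sequence $M_m$.

**COROLLARY 2.2.** *Assume* (A), *in either setting. In* (i) *and* (ii) *suppose that $M_m\le Am^{-\alpha}$ for all $m$, where $A\ge1$ and $0<\alpha\le1$.*

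(i) *If $\alpha\notin\{1/2,1\}$, then $R_n\le C_\alpha An^{-\alpha}$, with $C_\alpha$ depending only on $\alpha$. If $\alpha\in\{1/2,1\}$, then $R_n\lesssim An^{-\alpha}\log n$.*

(ii) *$R_n\lesssim\alpha^{-1}\log(An)\,\bar M_n$.*

(iii) *If $\sum_mM_m/m<\infty$, then $R_n\to0$.*

In setting (G) we have $R_n\ge M_n$. So if the minimax rate is exactly $n^{-\alpha}$ with $\alpha\in(0,1)\setminus\{1/2\}$, the silhouette is minimax up to a constant. In setting (L) the comparison is with the minimax risk of a statistician who is told the true density up to a factor $4/3$.

## 3. Examples

### 3.1. Orders with polynomial rates

*Metric entropy determines the rate.* Suppose $\mathscr G$ can be covered by $\exp(O(\varepsilon^{-\gamma}))$ Hellinger balls of radius $\varepsilon$, where $\gamma>0$. Then $M_m=O(m^{-2/(2+\gamma)})$ [Le Cam (1973), Birgé (1983)]. By Corollary 2.2,

$$R_n=O\big(n^{-2/(2+\gamma)}\big)\qquad\text{for every }\gamma\ne2 .$$

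No brackets are needed, and the entropy integral may diverge.

*The coordinatewise order.* Consider bounded densities on $[0,1]^d$ that decrease in each coordinate. For $d=1$ we have $\gamma=1$, which gives the familiar rate $n^{-2/3}$ of the Grenander estimator. For $d\ge3$ we have $\gamma=2(d-1)$ [Gao and Wellner (2007)], which gives $n^{-1/d}$. The entropy integral gives $n^{-1/(2d-2)}$. The exponent $1/d$ agrees with the regression results cited above.

*Ordered tables.* If $\mathscr X$ is finite, the relative frequencies give $M_m\le|\mathscr X|/m$. Thus $R_n\lesssim\bar M_n\log(n|\mathscr X|)$ for every finite order and all cell weights.

### 3.2. Orders for which maximum likelihood loses

**THEOREM 3.1.** *Each of the following holds in setting* (G), *with $B=2$, for some closed order on a compact metric probability space for which the MLE always exists.*

(a) *Given any nonincreasing sequence $a_n\to0$, the order can be chosen so that, for all $n$,*

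$$M_n\lesssim a_n+n^{-1/4},\qquad R_n\gtrsim\min\Big\{1,\sum_{m>(4n)^{16}}\frac{a_m}{m}\Big\}.$$

*The lower bound holds at a single fixed density.*

(b) *$M_n\lesssim n^{-1/48}$ for all $n$, and $R_n\gtrsim\bar M_n\log n$ for infinitely many $n$.*

Part (b) shows that the logarithm in Corollary 2.2(ii) is needed. Part (a) shows that the series test in Corollary 2.2(iii) is sharp. For example, a minimax risk $O((\log n)^{-\beta})$ guarantees $R_n=O((\log n)^{1-\beta})$ if $\beta>1$, and no better rate. If $\beta\le1$, it does not guarantee consistency. Taking $a_n$ of order $1/(\log n\,(\log\log n)^2)$ shows that the series in (2.2) cannot be dropped even when it converges.

## 4. Local entropy and antichains

In this section $F$ is any probability measure and $\preceq$ is any order satisfying (A). Let $\mathscr U$ be the class of measurable monotone functions $\mathscr X\to[0,1]$. We write $Fg$ for $\int g\,dF$.

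**DEFINITION 4.1.** For $t>0$, let $D(t)$ be the supremum of the numbers $r^2>0$ for which $\mathscr U$ contains at least $e^{r^2}$ functions with pairwise $L^2(tF)$-distances in $[r,4r]$. Put

$$\Lambda(t)=\int_0^\infty\min(1,t/s)\,D(s)\,\frac{ds}{s}.$$

Note that $\Lambda$ is nondecreasing and that $\Lambda(ct)\le c\Lambda(t)$ for $c\ge1$. Reversing the order does not change $D$.

**LEMMA 4.2.** (i) *$D(t)$ is nondecreasing, $D(t)/t$ is nonincreasing, and $\min(t,\log2)\le D(t)\le t$. Consequently $\sum_{l\ge0}D(2^{-l}t)\lesssim\Lambda(t)$.*

(ii) *Let $r^2=2D(t)$. Every subset of $\mathscr U$ of $L^2(tF)$-diameter at most $4r$ is covered by at most $e^{r^2}$ balls of radius $r$ with centers in $\mathscr U$.*

(iii) *Fix $n$. To each $u\in\mathscr U$ one can assign $a_i\in\mathscr U$, $i\in\mathbf Z$, such that $a_i=0$ if $2^in\le1/2$ and*

$$nF(u-a_i)^2\le2^{1-i}D(2^in).$$

*As $u$ varies, the sequence $(a_l)_{l\le i}$ takes at most $\exp\{2\sum_{l\le i}D(2^ln)\}$ values.*

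Let $S(x)$ be the set of points comparable with $x$. Given a list $x_1,\dots,x_k$, the *private set* of $x_l$ is

$$Q_l=S(x_l)\setminus\bigcup_{j\ne l}S(x_j).$$

**LEMMA 4.3.** *For every list and every $t>0$, $\ \sum_l\min\{1,tF(Q_l)\}\le64D(t)$.*

The next lemma bounds the mass of a set that is nearly an antichain. This is where the larger sample sizes enter, and where (A) is essential.

**LEMMA 4.4.** *If $A\in\mathscr A$ satisfies $tF(A\cap S(x))\le1/2$ for all $x\in A$, then*

$$tF(A)\lesssim\sum_{i\ge0}2^{-i}D(2^it).$$

Let $\mathscr I_k\subset\mathscr X^k$ be the set of $k$-tuples of pairwise incomparable points. Define

$$Z(t)=1+\sum_{k\ge1}\frac{t^k}{k!}F^k(\mathscr I_k).$$

This is the expected number of antichains in a Poisson sample of intensity $tF$.

**THEOREM 4.5.** *For every $t>0$, $\ \log Z(t)\lesssim\Lambda(t)$.*

For an i.i.d. sample of size $n\ge2$ from $F$, write $N=nF_n$ and $\mu=nF$.

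**COROLLARY 4.6.** *For each $V\in\mathscr A$ there is a random variable $Y$ with $\log Ee^Y\lesssim\Lambda(n)$ such that*

$$N(U\cap V)\le2\mu(U\cap V)+Y$$

*for all measurable upper or lower sets $U$. Hence, for a finite family $\mathscr V\subset\mathscr A$, there is $Y'$ with $EY'\lesssim\Lambda(n)+\log|\mathscr V|$ such that*

$$N(U\triangle V)\le2\mu(U\triangle V)+Y'\qquad\text{for all }U\in\mathscr C,\ V\in\mathscr V.\tag{4.1}$$

## 5. A maximal inequality and its link to the silhouette

Keep the setting of Section 4. Fix a measurable $c:\mathscr X\to[0,8]$ and put $\Psi u=\min(cu,2)-1$. Then $|\Psi u|\le1$ and $|\Psi u-\Psi v|\le8|u-v|$.

**THEOREM 5.1.** *For $n\ge2$, the outer expectation of*

$$W=\sup_{u\in\mathscr U}\Big\{(N-\mu)\Psi u-\tfrac12\mu(\Psi u)^2\Big\}$$

*is at most a universal multiple of*

$$\Lambda(n)+\min\Big\{\int_0^n\sqrt{\frac ns}\,D(s)\frac{ds}s,\ \ D(n)\log n,\ \ \int_n^\infty\sqrt{\frac ns}\,D(s)\frac{ds}s\Big\}.$$

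Now return to $F=f\nu$ with $f\in\mathscr F$. Divide $\mathscr X$ into the layers $L_j=\{4^j\le f<4^{j+1}\}$, $j\in\mathbf Z$, and $\{f=0\}$. Write $x\preceq_fy$ if $x\preceq y$ and the two points lie in the same layer. This order satisfies (A). In the next two lemmas, $\mathscr U$, $D$ and $W$ refer to $\preceq_f$ and $F$. We take $c=8\cdot4^j/f$ on $L_j$ and $c=0$ on $\{f=0\}$.

**LEMMA 5.2.** *Almost surely, $nh^2(f_n,f)\le2W$.*

**LEMMA 5.3.** *In setting* (L), *and for every $f\in\mathscr G$ in setting* (G), *we have $D(m)\lesssim m\bar M_m$ for all integers $m\ge1$.*

## 6. Summary and final remarks

**SUMMARY.** Under a countably determined order, the risk of the silhouette is controlled by the sequence of minimax risks. Polynomial rates with exponent in $(0,1)\setminus\{1/2\}$ are inherited exactly. Under any polynomial rate the silhouette is within a logarithmic factor of $M_n+1/n$. For slow rates, $\sum M_n/n<\infty$ is the sharp condition that guarantees consistency.

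**FINAL REMARKS.** (a) Assumption (A) cannot simply be omitted. On $[0,1]$ with Lebesgue measure, let $x\preceq y$ iff $x-y$ is rational. Every monotone density equals 1 a.e., so $M_n=0$. But the silhouette vanishes a.e.

(b) We do not decide whether the logarithm in Corollary 2.2(i) is needed for $\alpha=1/2$ or $\alpha=1$. Theorem 3.1(b) concerns the comparison with $M_n$ itself.

(c) The results concern Hellinger loss and order restrictions. They do not cover shape restrictions such as convex contours, where the class of level sets is not a lattice.

## 7. Proofs

**PROOF OF LEMMA 4.2.** A family that is admissible for $t$ and $r$ is admissible for $t'>t$ and the same $r$ after multiplication by $\sqrt{t/t'}$. Unchanged, it is admissible for $t'<t$ and $r\sqrt{t'/t}$. This gives the two monotonicity statements. The diameter of $\mathscr U$ is $\sqrt t$, so $D(t)\le t$. Two constant functions give the lower bound. Since $D(s)\le D(2s)\le2D(s)$, dyadic sums and the corresponding integrals are comparable. This proves (i).

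For (ii), an $r$-separated subset has fewer than $e^{r^2}$ elements because $r^2>D(t)$. Take a maximal one.

For (iii), put $\varepsilon_i^2=2D(2^in)/(2^in)$. Then $\varepsilon_{i-1}\le\sqrt2\varepsilon_i$, and $\varepsilon_i=\sqrt2$ if $2^in\le1/2$. The functions within $L^2(F)$-distance $\varepsilon_{i-1}$ of a given $a_{i-1}$ form a set of diameter at most $4\varepsilon_i$. Cover it using (ii) with $t=2^in$, and let $a_i$ be a center within $\varepsilon_i$ of $u$. □

**PROOF OF LEMMA 4.3.** Let $P_l={\uparrow}x_l\setminus\bigcup_{j\ne l}{\uparrow}x_j$. Let $P$ be the set of points lying in ${\uparrow}x_l$ for at least two indices $l$. These sets are disjoint. A point above a point of $P_l$ lies in $P_l\cup P$, and $P$ is an upper set. Hence

$$\mathbf 1_P+\sum_l\theta_l\mathbf 1_{P_l}\in\mathscr U\qquad\text{for all }\theta_l\in[0,1].$$

Put $s=\sum_l\min\{1,tF(P_l)\}\le t$. If $s<2$, then $D(t)\ge s/3$ by Lemma 4.2(i).

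Otherwise, group the $P_l$ greedily into $k\ge s/4$ disjoint unions $E_1,\dots,E_k$ with $tF(E_j)\ge1$. For $\omega\in\{0,1\}^k$, the functions $\mathbf 1_P+\sum_j\omega_j(tF(E_j))^{-1/2}\mathbf 1_{E_j}$ belong to $\mathscr U$. Their squared $L^2(tF)$-distances are the Hamming distances. By the Varshamov–Gilbert bound, at least $e^{k/8}$ of them have pairwise squared distances in $[k/4,k]$. So $D(t)\ge k/8\ge s/32$.

The same holds for the reversed order. Since $Q_l$ is contained in the union of the two versions of $P_l$, the lemma follows. □

**PROOF OF LEMMA 4.4.** Write $\kappa=tF$. Suppose first that the order has finitely many equivalence classes, and assume only that $\kappa(A\cap S(x))\le1$ on $A$. Put $A_0=A$ and

$$A_{i+1}=\{x\in A_i:\kappa(A_i\cap S(x))\le2^{-i-1}\}.$$

Then $\kappa(A_i\cap S(x))\le2^{-i}$ for $x\in A_i$. The set $\bigcap_iA_i$ therefore meets each equivalence class in a null set, and so it is null.

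Fix $i$, and put $\varepsilon=2^{-i}$ and $A'=A_i\setminus A_{i+1}$. Let $(x_l)$ be a Poisson sample on $A'$ with intensity $\kappa/\varepsilon$, and let $Q_l$ be its private sets. For $y\in A_i$, the number of $x_l$ comparable with $y$ is Poisson with mean $\lambda(y)=\kappa(A'\cap S(y))/\varepsilon\le1$. By Fubini's theorem,

$$E\sum_l\kappa(Q_l\cap A_i)=\int_{A_i}\lambda e^{-\lambda}d\kappa\ge\frac1{e\varepsilon}\int_{A'}\kappa(A_i\cap S(x))\,d\kappa(x)\ge\frac{\kappa(A')}{2e}.$$

On the other hand, $\kappa(Q_l\cap A_i)\le\varepsilon\min\{1,\kappa(Q_l)/\varepsilon\}$. By Lemma 4.3 the sum is at most $64\varepsilon D(t/\varepsilon)$. Thus $\kappa(A')\le128e\,2^{-i}D(2^it)$. Summing over $i$ settles the finite case.

In general, let $\preceq_k$ be the order determined by $G_1,\dots,G_k$, with comparability sets $S_k(x)$. Every $\preceq_k$-monotone function is $\preceq$-monotone, so the function $D$ of $\preceq_k$ is at most that of $\preceq$. Also $S_k(x)\downarrow S(x)$. Hence the sets

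$$A^{(k)}=\{x\in A:\kappa(A\cap S_k(x))\le1\}$$

increase to $A$. Apply the finite case to $A^{(k)}$ and $\preceq_k$, and let $k\to\infty$. □

**PROOF OF THEOREM 4.5.** With $\kappa=tF$,

$$tZ'(t)=\sum_{k\ge1}\frac1{k!}\int_{\mathscr I_k}\sum_{l=1}^k\Big(\mathbf 1\{\kappa(Q_l)>\tfrac12\}+\mathbf 1\{\kappa(Q_l)\le\tfrac12\}\Big)\,d\kappa^k .$$

By Lemma 4.3, the first indicators contribute at most $128D(t)Z(t)$.

By symmetry, the second indicators contribute

$$\sum_{k\ge1}\frac1{(k-1)!}\int_{\mathscr I_k}\mathbf 1\{\kappa(Q_k)\le\tfrac12\}\,d\kappa^k .$$

Fix $(x_1,\dots,x_{k-1})\in\mathscr I_{k-1}$, and let $E$ be the set of points comparable with none of them. Then $Q_k=E\cap S(x_k)$. So $x_k$ ranges over $A=\{x\in E:\kappa(E\cap S(x))\le1/2\}$, to which Lemma 4.4 applies. It follows that

$$\frac{tZ'(t)}{Z(t)}\lesssim\sum_{i\ge0}2^{-i}D(2^it)\lesssim t\int_t^\infty D(s)\frac{ds}{s^2}.$$

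Divide by $t$ and integrate from 0, using $Z(0)=1$. The resulting double integral equals $\Lambda(t)$. □

**PROOF OF COROLLARY 4.6.** For $I\subset\{1,\dots,n\}$ put $V_I=V\cap{\uparrow}\{X_i:i\in I\}$. Let $Y$ be the maximum of $N(V_I)-2\mu(V_I)$ over all $I$, including $\varnothing$, for which the $X_i$, $i\in I$, are pairwise incomparable.

Given an upper set $U$, choose one index from each minimal equivalence class of the observations in $U$. Then $V_I\subset U\cap V$, and these two sets contain the same observations. Hence $N(U\cap V)-2\mu(U\cap V)\le Y$.

Conditionally on $(X_i)_{i\in I}$,

$$Ee^{N(V_I)}\le e^{|I|}\big(1+(e-1)F(V_I)\big)^n\le e^{|I|+2\mu(V_I)}.$$

Therefore $Ee^Y\le\sum_k\binom nke^kF^k(\mathscr I_k)\le Z(en)$, and Theorem 4.5 applies. Treat lower sets by reversing the order, and take the larger of the two variables. For (4.1), write $U\triangle V=(U\cap V^c)\cup(U^c\cap V)$ and use $E\max_jY_j\le\log\sum_jEe^{Y_j}$. □

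**PROOF OF THEOREM 5.1.** If $|g|\le b$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $E\exp\{(N-\mu)g/b-\mu g^2/b^2\}\le1$. So for a finite class $\mathscr H$ of such functions,

$$E\max_{g\in\mathscr H}\{(N-\mu)g-\mu g^2/b\}\le b\log|\mathscr H|.\tag{7.1}$$

Every random majorant below is built from finite maxima and integrals over a level $t\in[0,1]$, and so is measurable. We use the approximants $a_i$ of Lemma 4.2(iii), and we put $J=\lceil\log_2n\rceil$. Note that $1\lesssim D(n)\lesssim\Lambda(n)$.

*The first bound.* With $w_t=c\mathbf 1\{ct<2\}$,

$$\Psi u=-1+\int_0^1w_t\mathbf 1\{u>t\}\,dt .$$

Since $(N-\mu)1=0$, it suffices to bound $\sup_{U\in\mathscr C}(N-\mu)(w_t\mathbf 1_U)$ in expectation, uniformly in $t$.

For $i\ge0$ let $V_i=\{a_{-i}>1/2\}$, where the approximants are those of $\mathbf 1_U$. Then $\mu(U\triangle V_i)\le8\cdot2^iD(2^{-i}n)$, and $V_i=\varnothing$ for $i\ge J+1$. The link $g_i=w_t(\mathbf 1_{V_i}-\mathbf 1_{V_{i+1}})$ satisfies $|g_i|\le8$ and $\mu g_i^2\lesssim2^iD(2^{-i}n)$. It takes at most $\exp\{2\sum_{l\ge i}D(2^{-l}n)\}$ values.

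Apply (7.1) with $b=8\cdot2^{i/2}$. The links contribute at most a multiple of

$$\sum_{i\ge0}2^{i/2}\sum_{l\ge i}D(2^{-l}n)\lesssim\sum_{l\ge0}2^{l/2}D(2^{-l}n)\lesssim\int_0^n\sqrt{\frac ns}\,D(s)\frac{ds}s .$$

The remainder is at most $8(N+\mu)(U\triangle V_0)$. By (4.1) it contributes $\lesssim\Lambda(n)$.

*The starting term for the other two bounds.* By (7.1) with $b=4$, we have $(N-\mu)\Psi a_0\le\frac14\mu(\Psi a_0)^2+Y$ for all $u$, where $EY\lesssim\Lambda(n)$. Moreover $\mu(\Psi a_0)^2\le2\mu(\Psi u)^2+256D(n)$. It therefore remains to bound

$$E\sup_u(N-\mu)(\Psi u-\Psi a_0).$$

*The second bound.* Put $r^2=2D(n)$ and let $\|\cdot\|$ be the $L^2(\mu)$-norm.

A *window of generation $i$* is a closed subinterval of $[0,1]$ of length $2^{-i}$ whose left endpoint is a multiple of $2^{-i-1}$. There are fewer than $2^{i+1}$ of them. The *children* of a window are its left, middle and right subintervals of half its length. Every window other than $[0,1]$ is a child of some window. Designate one such window as its parent. Let $\pi_I$ be the nearest point map onto $I$.

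We assign to $u$ functions $a_I:\mathscr X\to I$ with

$$\|\pi_Iu-a_I\|\le|I|r,\tag{7.2}$$

starting from $a_{[0,1]}=a_0$. Let $I$ be the designated parent of $I'$. Given $a_I$, the possible functions $\pi_{I'}u=\pi_{I'}\pi_Iu$ form a set of diameter at most $2|I|r=4|I'|r$. The increasing affine map of $I'$ onto $[0,1]$ sends this set into $\mathscr U$. By Lemma 4.2(ii), we can choose $a_{I'}$ satisfying (7.2) from at most $e^{r^2}$ functions that depend only on $I'$ and $a_I$.

For each $x$ define nested windows as follows. Let $I_0(x)=[0,1]$ and $v_i(x)=a_{I_i(x)}(x)$. Let $I_{i+1}(x)$ be the child of $I_i(x)$ whose center is nearest to $v_i(x)$, with a fixed rule for ties. Writing $I=I_i(x)$ and $I'=I_{i+1}(x)$, we have

$$v_i(x)\in I',\qquad\operatorname{dist}(v_i(x),I\setminus I')\ge|I|/8.\tag{7.3}$$

Thus $|v_{i+1}-v_i|\le2^{-i}$, and $v_{i+1}(x)-v_i(x)=(a_{I'}-\pi_{I'}a_I)(x)$. For every window $I$ and each of its children $I'$, (7.2) gives $\|a_{I'}-\pi_{I'}a_I\|\le\frac32|I|r$. Summing squares over these pairs yields $\|v_{i+1}-v_i\|^2\lesssim2^{-i}r^2$.

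The logarithm of the number of possible pairs $(v_i,v_{i+1})$ is $\lesssim\Lambda(n)+2^ir^2$. By (7.1) with $b=8\cdot2^{-i}$, the link $\Psi v_{i+1}-\Psi v_i$ contributes $\lesssim r^2+2^{-i}\Lambda(n)$. The links with $i<J$ together contribute $\lesssim Jr^2+\Lambda(n)$.

It remains to treat $u-v_J$. At each point $x$, (7.3) gives

$$\operatorname{dist}(u,I')-\operatorname{dist}(u,I)=\operatorname{dist}(\pi_Iu,I')\le\frac{|I|}2\mathbf 1\Big\{|\pi_Iu-a_I|\ge\frac{|I|}8\Big\}\le\frac{32(\pi_Iu-a_I)^2}{|I|}.$$

Sum over all windows of generation $i$ and integrate. By (7.2) the result is at most $64r^2$. Hence

$$\mu|u-v_J|\le64Jr^2+n2^{-J}\lesssim Jr^2.\tag{7.4}$$

Fix $t\in[0,1]$. The set $\{v_J>t\}$ is determined by the $a_I$ with $t\in I$ and generation at most $J$. Indeed, once $I_i(x)$ no longer contains $t$, the sign of $v_J(x)-t$ is settled. Each generation has at most three windows containing $t$, and their designated parents also contain $t$. So the logarithm of the number of possible sets $\{v_J>t\}$ is $\lesssim\Lambda(n)+Jr^2$.

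Apply (4.1) to $\{u>t\}\triangle\{v_J>t\}$ and integrate over $t$. This gives $N|u-v_J|\le2\mu|u-v_J|+Y$ for all $u$, where $EY\lesssim\Lambda(n)+Jr^2$. Since $(N-\mu)(\Psi u-\Psi v_J)\le8(N+\mu)|u-v_J|$, the second bound follows from (7.4).

*The third bound.* Put $u_i=a_{2i}$ and $\Lambda_i=\Lambda(4^in)$. Then $\mu(u-u_i)^2\lesssim4^{-i}\Lambda_i$. The logarithm of the number of possible sequences $(u_0,\dots,u_i)$ is $\lesssim\Lambda_i$.

Let $\tau(x)$ be the first $i<J$ with $|u_{i+1}(x)-u_i(x)|>2^{-i}$, or $J$ if there is none. Put $v=u_\tau$. Then

$$\Psi v-\Psi a_0=\sum_{i<J}(\Psi u_{i+1}-\Psi u_i)\mathbf 1\{\tau>i\}.$$

The $i$th link is determined by $u_0,\dots,u_{i+1}$ and is bounded by $8\cdot2^{-i}$. By (7.1) it contributes $\lesssim2^{-i}\Lambda_i$.

For the remainder, we claim that

$$|u-v|\le2^{-J}+5\sum_{l=0}^J2^{-l}\,\mathbf 1\{|u-u_l|>2^{-l}/4\}.\tag{7.5}$$

If no indicator equals 1 at $x$, then $\tau(x)=J$ and the claim is clear. Otherwise let $l$ be the first index at which one does. The case $l=0$ is trivial. If $l\ge1$, then $\tau\ge l-1$, and so

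$$|u-v|\le|u-u_{l-1}|+\sum_{i\ge l-1}2^{-i}\le5\cdot2^{-l}.$$

Fix $l$ and a possible value $a$ of $u_l$. Put $\delta=2^{-l}/8$, $k(x)=\lfloor a(x)/\delta\rfloor$ and $K=1+1/\delta$. Write $x\preceq_ay$ if $x\preceq y$ and $k(x)=k(y)$. This order satisfies (A). If $g:\mathscr X\to[0,1]$ is $\preceq_a$-monotone, then $(k+g)/K\in\mathscr U$, because $a$ is monotone. Hence the quantities belonging to $\preceq_a$ satisfy

$$D_a(s)\le D(K^2s),\qquad\Lambda_a(n)\le\Lambda(K^2n)\lesssim\Lambda_l .$$

For $\preceq_a$, the set $U^+=\{u>(k+2)\delta\}$ is an upper set and $U^-=\{u<(k-1)\delta\}$ is a lower set. Also

$$\{|u-a|>2\delta\}\subset U^+\cup U^-\subset\{|u-a|>\delta\}.$$

If $u_l=a$, Chebyshev's inequality gives $\mu(U^+\cup U^-)\lesssim\Lambda_l$. Apply Corollary 4.6 to $\preceq_a$ with $V=\mathscr X$, and take the maximum over the possible values $a$. We obtain

$$E\sup_u\,(N+\mu)\{|u-u_l|>2^{-l}/4\}\lesssim\Lambda_l .$$

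By (7.5), the links and the remainder together contribute at most a multiple of

$$\sum_{l\ge0}2^{-l}\Lambda(4^ln)=\int_0^\infty\sum_{l\ge0}2^{-l}\min\Big(1,\frac{4^ln}s\Big)D(s)\frac{ds}s\lesssim\int_0^\infty\min\Big(1,\sqrt{\frac ns}\Big)D(s)\frac{ds}s .$$

This is the third bound. □

**PROOF OF LEMMA 5.2.** The maximizers of $H_{n,\lambda}$ are closed under unions and intersections, and $\Gamma_n(\lambda)$ decreases in $\lambda$. Both facts follow from additivity of $H_{n,\lambda}$, as in Polonik (1998). So $f_n$ is monotone and takes finitely many values. It is positive at every observation and vanishes off $\bigcup_i{\uparrow}X_i$. In particular, a.s. it vanishes on $\{f=0\}$. It can be infinite only on a $\nu$-null set.

For $0<\lambda<\infty$, continuity in $\lambda$ shows that $\{f_n>\lambda\}$ and $\{f_n\ge\lambda\}$ both maximize $H_{n,\lambda}$. Put $T=\{f_n=\lambda\}$. Then $H_{n,\lambda}(T)=0$. For $U\in\mathscr C$, comparison with $\{f_n>\lambda\}\cup(T\cap U)\in\mathscr C$ gives $H_{n,\lambda}(T\cap U)\le0$. Hence $\int_T\varphi\,dH_{n,\lambda}\ge0$ for every bounded measurable $\varphi$ that is nonincreasing on $T$.

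Take $\varphi=\min(f_n/f,2)-1$, with $\varphi=-1$ on $\{f=0\}$. It is nonincreasing on each such $T$ and equals 1 on $\{f_n=\infty\}$. Summing over the values of $f_n$ gives $\int\varphi f_n\,d\nu\le F_n\varphi$. Thus

$$q:=\int\varphi\,(f_n-f)\,d\nu\le(F_n-F)\varphi .$$

On $\{f>0\}$ the integrand is $(f_n-f)^2/f$ if $f_n\le2f$, and $f_n-f$ otherwise. In both cases it dominates $(\sqrt{f_n}-\sqrt f)^2$ and $f\varphi^2$. So $h^2(f_n,f)\le q$ and $F\varphi^2\le q$.

Finally, $\varphi=\Psi u$, where $u=\min\{f_n/(8\cdot4^j),1\}$ on $L_j$ and $u=0$ on $\{f=0\}$. This $u$ is $\preceq_f$-monotone. Therefore $nq\le\frac12\mu\varphi^2+W\le\frac12nq+W$. □

**PROOF OF LEMMA 5.3.** Put $f_*=f$ in setting (L) and $f_*=(1+f)/2$ in setting (G). In both cases $f_*\in\mathscr F$ and $f_*\ge f/2$. Moreover, $\mathscr G$ contains every $g\in\mathscr F$ with $\frac34f_*\le g\le\frac43f_*$.

With $\eta=1/32$, define for $u\in\mathscr U$

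$$s_u=\sqrt{f_*}+\eta\sum_j2^j(1+u)\mathbf 1_{L_j}.$$

The sum is $\preceq$-monotone, since it is monotone within each layer and takes values in $[2^j,2^{j+1}]$ on $L_j$. Also $\sqrt{f_*}\le s_u\le(1+3\eta)\sqrt{f_*}$. Hence $p_u=s_u^2/\|s_u\|^2\in\mathscr G$, where $\|\cdot\|$ is now the $L^2(\nu)$-norm.

Take a family as in Definition 4.1 with $t=m$. We may assume $r^2\ge8$, since otherwise $r^2\lesssim m\bar M_m$ trivially. Put $\delta=\eta r/(2\sqrt m)$. Since $f/4\le4^j\le f$ on $L_j$, the pairwise distances of the $s_u$ lie in $[\delta,8\delta]$. Their norms therefore lie in an interval of length $8\delta$. Choose a subfamily of at least $e^{r^2}/16$ members whose norms differ by at most $\delta/2$. On this subfamily,

$$\delta/3\le h(p_u,p_{u'})\le9\delta\qquad(u\ne u').$$

Since $p_u/p_{u'}\le16/9$, the $\chi^2$-divergence is at most $6h^2(p_u,p_{u'})$. So the Kullback–Leibler divergence between the laws of $m$ observations is at most $486m\delta^2\le r^2/8$.

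By Fano's inequality, every test among these densities has average error at least

$$1-\frac{r^2/8+\log2}{r^2-\log16}\ge\frac12 .$$

Thus $M_m\ge\frac12(\delta/6)^2\gtrsim r^2/m$. □

**PROOF OF THEOREM 2.1.** Fix $f$. Lemma 5.2 and Theorem 5.1, applied to $\preceq_f$, bound $nE_fh^2(f_n,f)$ in terms of $D$. By Lemmas 5.3 and 4.2(i), $D(s)/s\lesssim\bar M_{\lceil s\rceil}$ for all $s>0$. Inserting this in the first and third bounds of Theorem 5.1 gives (2.1) and (2.3). For (2.2), use in addition

$$\int_0^nD(s)\frac{ds}s\le1+D(n)\log n .$$

In setting (G) the resulting bounds do not depend on $f$. □

**PROOF OF COROLLARY 2.2.** For (i), use (2.1) if $\alpha<1/2$, (2.3) if $1/2<\alpha<1$, and (2.2) in the two remaining cases.

For (ii), split the series in (2.2) at $m_0=(An)^{1/\alpha}$. Since $\bar M_m$ is nonincreasing, the first part is at most $\bar M_n\log m_0$. The second part is $\lesssim Am_0^{-\alpha}/\alpha=1/(\alpha n)$.

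For (iii), use (2.2) and $\bar M_n\log n\lesssim\sum_{m\ge\sqrt n}\bar M_m/m$. □

**PROOF OF THEOREM 3.1.** For $k\ge1$ put $N_k=2^{2^k}$. Let $V_k$ be the 8-regular Margulis–Gabber–Galil multigraph on $N_k$ vertices, with graph distance $d_k$. These graphs exist for every square number of vertices and have edge expansion bounded below by a universal constant [Hoory, Linial and Wigderson (2006), Section 8]. Applied to level sets, this gives, for every real function $g$ on $V_k$ with mean $\bar g$,

$$\operatorname{ave}_{v}|g(v)-\bar g|\lesssim\operatorname{ave}_{\text{edges }vw}|g(v)-g(w)|.\tag{7.6}$$

Let $b_k\ge0$ be summable, and put $\beta_k=\sum_{l\ge k}b_l$. On $T=\prod_kV_k$ define $\rho(x,y)=\sum_kb_kd_k(x_k,y_k)\in[0,\infty]$. Give $\mathscr X=[0,1]\times T$ the product topology and the uniform product measure. Define

$$(s,x)\preceq(t,y)\quad\text{iff}\quad t\ge3/4\ \text{ or }\ \rho(x,y)\le t-s .$$

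This relation is reflexive and transitive. It is closed because $\rho$ is lower semicontinuous. Every nonempty upper set has measure at least $1/4$, so the MLE exists [Polonik (1998), Theorem 5.5].

*The minimax risk.* Let $g\le2$ be a monotone density, extended by 2 for $t>1$. Suppose $x$ and $y$ differ only in coordinate $l$, along an edge. Then $g(t,y)\le g(t+b_l,x)$, and the same holds with $x$ and $y$ interchanged. Hence $\int_0^1|g(t,x)-g(t,y)|\,dt\le4b_l$. By (7.6), averaging over coordinate $l$ changes $g$ by $\lesssim b_l$ in $L^1$.

These averages are $L^1$-contractions, and functions of finitely many coordinates are dense in $L^1$. So averaging over all coordinates $l\ge k$ changes $g$ by $\lesssim\beta_k$. Averaging further over $H$ equal intervals in $t$ costs at most $2/H$.

The resulting partition has $HN_1\cdots N_{k-1}\le HN_k$ cells. Its histogram has squared Hellinger risk at most $HN_k/n$ about its mean. Since $h^2$ is bounded by the $L^1$-distance,

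$$M_n\lesssim\beta_k+1/H+HN_k/n\qquad\text{for all }k,H\ge1.\tag{7.7}$$

*The risk of the MLE.* Let $f=2\cdot\mathbf 1\{t\ge1/2\}$, and suppose $N_k\ge16n^2$. Put

$$\theta=\min\Big\{\frac14,\ \frac18\sum_{l\ge k}2^lb_l\Big\}.$$

A ball of radius $2^l/8$ in $V_l$ has at most $9^{2^l/8}\le N_l^{1/2}$ vertices. Also $n\sum_{l\ge k}N_l^{-1/2}\le1/2$. So for fixed $y$, with probability at least $1/2$, every observation $(s,x)$ satisfies $\rho(x,y)\ge\theta$.

On this event no observation lies below $(t,y)$ for $1/2\le t<1/2+\theta$. At these points $f_n=0$ and $f=2$. By Fubini's theorem,

$$E_fh^2(f_n,f)\ge\theta.\tag{7.8}$$

*Part* (a). Choose the $b_k$ so that $\beta_k=a_{N_k^4}$. For $n\ge16$ take $k$ with $N_k^2\le n<N_k^4$, and take $H=\lceil n^{1/4}\rceil$. Then (7.7) gives $M_n\lesssim a_n+n^{-1/4}$. For smaller $n$ this is trivial.

For every $k$,

$$\sum_{l\ge k}2^lb_l\ge\frac12\sum_{l\ge k}2^l\beta_l\ge\frac16\sum_{m>N_k^4}\frac{a_m}m,$$

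because the sum of $1/m$ over $N_l^4<m\le N_{l+1}^4$ is at most $3\cdot2^l$. The least $k$ with $N_k\ge16n^2$ satisfies $N_k^4<(4n)^{16}$. Now (7.8) gives the lower bound.

*Part* (b). Let $b_k=N_k^{-1/8}$ if $k$ is a multiple of 4, and $b_k=0$ otherwise. For such a multiple $k$ we have $\beta_{k-3}\le2b_k$ and $N_{k-3}=1/b_k$. Apply (7.7) at the index $k-3$ with $H=1/b_k$. It gives $M_n\lesssim b_k$ for all $n\ge n_k:=N_k^{3/8}$.

For $n_k\le n<n_{k+4}=N_k^6$ we have $b_k\le n^{-1/48}$. Hence $M_n\lesssim n^{-1/48}$ for all $n$.

At $n=n_k$ we have $N_k\ge16n^2$. So (7.8) gives $R_n\gtrsim2^kb_k\gtrsim\bar M_n\log n$. □
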